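\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\w}{\mathbf w}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\PS}{\mathbb P_{\mathcal S}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diam}{diam}

\title[Transients in constrained CBO]{Quasi-polynomial transients in constrained Consensus Based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the predictor-corrector Consensus Based Optimization (CBO) algorithm of Bae, Ha, Kang, Lim, Min and Yoo, with common Gaussian noise and fixed parameters satisfying their consensus condition. Under this condition every pair of particles contracts in mean square. We construct polytopes in $\R^d$ on which the diameter of a sufficiently large swarm, at low temperature, nevertheless grows by a factor $\exp(c\log^2 d)$, even for a linear objective. Without the constraint, the mean-square growth is at most a factor $d$. We also prove that the example is extremal up to the constant in the exponent: on every closed convex set, the mean-square diameter obeys the pairwise decay estimate with a prefactor $\exp(C\log^2 d)$, whatever the number $N$ of particles. More generally, for all large $N$ and $d$, we determine up to constant factors the logarithm of the optimal prefactor and the worst-case time to consensus.
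\end{abstract}

\maketitle

\section{Introduction}
Consensus based optimization is a derivative-free method in which $N$ particles drift toward their Gibbs-weighted mean and explore with a noise proportional to their distance from it \cite{P-T-T-M}. When the noise acts coordinate by coordinate, the condition for consensus does not involve the dimension $d$ \cite{C-J-L-Z,H-J-K}. Bae et al.\ \cite{B} adapted the method to a convex feasible set by projecting after each step. In their scheme all particles share the same noise. Since the projection is nonexpansive, the mean-square distance between two given particles is at most $e^{-nhm}$ times its initial value after $n$ steps, where $h$ is the step size and $m>0$ is explicit \cite[Theorem 3.2]{B}.

In this work, we ask how far this estimate extends from a given pair to the whole swarm. The error analysis in \cite{B} requires such an extension, because the Gibbs mean $\bar\w_n$ can follow a single exceptional particle. To set aside the tails of the initial law, suppose that its support has diameter at most one. We seek the best constant $K(N,d)$ in
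\begin{equation}\label{goal}
\E\|\w_n^i-\bar\w_n\|^2\le K(N,d)\,e^{-nhm},\qquad n\ge0,
\end{equation}
over all convex sets, objectives and temperatures. Summing the pairwise estimate gives $K\le N$. Without constraints, the swarm is an affine image of its initial state, and \cite[Lemma 3.2]{H-J-K} gives \eqref{goal} with constant $2d$. The estimates in \cite{B2} rely on the same affine structure, which the projection destroys. Corollary 3.3 of \cite{B} asserts a bound that would give $K\le1$, but its proof treats $\bar\w_n$ as an unweighted mean. Kolmogorov-type chaining for stochastic flows \cite{S} does not fill this gap, since it uses two-point moments of order larger than $d$, and these need not decay.

We show that, for Gaussian noise, fixed parameters satisfying the condition of \cite{B}, and all large $N$ and $d$,
\begin{equation}\label{Lambda}
\log K(N,d)\asymp\Lambda(N,d):=\log d\cdot\log\Big(1+\frac{\min\{\log N,\,d\}}{\log d}\Big).
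\end{equation}
The worst-case time to consensus has the same order. Thus $K$ lies between two powers of $N$ when $N\le d$. It exceeds every power of $d$ as soon as $N$ does, and it saturates at $\exp(\Theta(\log^2d))$. In particular, the unconstrained estimate has no polynomial analogue on general convex sets, although an estimate free of $N$ does exist. We know of no earlier proof that $\sup_NK(N,d)$ is finite under the condition of \cite{B}.

For the lower bound, we build a polytope whose faces pass a particle along a relay of coordinates, each of which is being expanded by the noise at the right moment. For the upper bound, we measure the size of a set by the information it can carry through Gaussian noise, integrated over all scales. Such functionals are relatives of Talagrand's majorizing measures \cite{T}; see \cite{Z} for a Gaussian-channel approach to that theory. Projection cannot increase our functional, by the entropic Kneser--Poulsen theorem of Aishwarya and Li \cite{A-L}. For a fixed input, mutual information is concave in the signal-to-noise ratio of each coordinate \cite{G-W-S-V,P-P}. Our main estimate shows that, after integration over scales, concavity nearly survives the supremum over inputs.

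Section \ref{sec:2} recalls the algorithm. Section \ref{sec:3} constructs the example. Section \ref{sec:4} proves the matching upper bound and deduces \eqref{Lambda}.

\vspace{.3cm}
\noindent Notation: We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm and $\odot$ for the coordinatewise product. Logarithms are natural. The positive constants $c,C$, and those implicit in $\asymp$, depend at most on $\lambda,\sigma,h$. Statements in \cite{B,G-W-S-V,H-J-K} are numbered as in the arXiv versions.

\section{The projected CBO algorithm}\label{sec:2}
Let $\cS\subset\R^d$ be nonempty, closed and convex, and let $\PS$ be the Euclidean projection onto it, which is $1$-Lipschitz. Given a continuous objective $L$ and an inverse temperature $\beta>0$, the algorithm of \cite{B} reads
\begin{equation}\label{CBO}
\begin{cases}
\w_{n+1}^i=\PS\big[\bar\w_n+X_n\odot(\w_n^i-\bar\w_n)\big],\qquad n\ge0,\quad i\in[N],\\[2mm]
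\displaystyle\bar\w_n=\frac{\sum_{j=1}^N\w_n^je^{-\beta L(\w_n^j)}}{\sum_{j=1}^Ne^{-\beta L(\w_n^j)}},\qquad X_n^l=1-\lambda h+\sigma\sqrt h\,\eta_n^l,\quad l\in[d].
\end{cases}
\end{equation}
We take the $\eta_n^l$ to be independent standard Gaussian variables, independent of the initial data $\w_0^i\in\cS$. We always impose the condition of \cite{B}:
\begin{equation}\label{cond}
\sigma>0,\qquad h>0,\qquad m:=2\lambda-\lambda^2h-\sigma^2>0.
\end{equation}
If $X$ denotes a copy of $X_n^l$, then $\E X^2=1-hm<e^{-hm}$. The diameter of the swarm is
\[
\cD_n:=\max_{i,j\in[N]}\|\w_n^i-\w_n^j\|.
\]
Since $\bar\w_n$ lies in the convex hull of the particles, $\|\w_n^i-\bar\w_n\|\le\cD_n$.

An \emph{instance} consists of $\cS$, $L$, $\beta$ and a law $\mu$ on $\cS$ whose support has diameter at most one; the $\w_0^i$ are then i.i.d.\ with law $\mu$. We let $K(N,d)$ be the smallest constant for which \eqref{goal} holds in every instance. The \emph{consensus time} $t(N,d)$ is the smallest $n$ such that
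\[
\Pr\Big(\sup_{p\ge n}\cD_p\le\frac12\Big)\ge\frac12\quad\text{in every instance}.
\]

For comparison, suppose that $\cS$ is a product of intervals, for example $\R^d$. Then step $n$ multiplies the range of the $l$-th coordinate of the swarm by at most $|X_n^l|$. Summing the squared ranges gives
\begin{equation}\label{box}
\E\cD_n^2\le d\,e^{-nhm}\,\E\cD_0^2.
\end{equation}
On such sets, consensus takes $O(\log d)$ steps for every $N$.

\section{Transient growth on a polytope}\label{sec:3}
During $T$ steps, a few among $e^{CT}$ coordinates expand exponentially. A particle can keep growing if it is then transferred to a coordinate that will expand during the next $T$ steps. Our polytope uses the direction of a vector of $k$ old coordinates as the address of one new coordinate. In a large swarm, some particle starts with all the right addresses.

Set
\[
q:=\min\{\Pr(16\le X\le17),\ \Pr(X\le0)\}>0,
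\]
and fix an integer $k\ge2$ with $2^{k-1}q\ge2$. Let $T$ and $H$ be integers with $1\le H\le T$, and put $M:=2^{(k-1)T}$. Throughout this section, $T$ is sufficiently large in terms of $k$ and $q$.

\begin{lemma}\label{L:dir}
There are unit vectors $a_1,\dots,a_M\in\R^k$, with all entries at least $1/(2\sqrt k)$, such that $a_j\cdot a_{j'}\le1-2\cdot5^{-T}$ for $j\ne j'$.
\end{lemma}
\begin{proof}
Normalize the vectors $(1,1+2^{-T}z_2,\dots,1+2^{-T}z_k)$, where the $z_\alpha$ range over $\{0,\dots,2^T-1\}$. The results lie in $[1/(2\sqrt k),1]^k$, where the ratios $a^\alpha/a^1$ are Lipschitz functions of $a$. For two distinct vectors, one of these ratios differs by at least $2^{-T}$. Hence $1-a_j\cdot a_{j'}=\frac12\|a_j-a_{j'}\|^2\ge c\,4^{-T}\ge2\cdot5^{-T}$.
\end{proof}

Consider the complete $k$-ary tree of height $H$. Let $V_s$ be the set of nodes at height $s$, so that $V_0$ consists of the leaves and $V_H=\{o\}$. The children of $v$ are $v1,\dots,vk$. Each node $v$ carries $M$ coordinates $w^{v,j}$, $j\in[M]$, so the total dimension is $d_0\le2k^HM$. We set
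\[
r_s:=2^{sT},\qquad b_s:=5^Tr_s,\qquad c_v(\w):=\Big(\max_{j\in[M]}w^{v\alpha,j}\Big)_{\alpha\in[k]}\in\R^k,
\]
and define
\begin{equation}\label{poly}
\cS:=\Big\{\w\in[0,2b_H]^{d_0}:\ w^{v,j}\ge a_j\cdot c_v(\w)-b_s\ \text{ for } s\in[H],\ v\in V_s,\ j\in[M]\Big\}.
\end{equation}
The $a_j$ have positive entries, so $\cS$ is a convex polytope, and it contains $0$. For $\w\ge0$, the constraints at $v\in V_s$ hold whenever $\|c_v(\w)\|\le b_s$. We first study \eqref{CBO} with the Gibbs mean frozen at the origin:
\[
\varphi_0(\w):=\w,\qquad\varphi_{n+1}(\w):=\PS[X_n\odot\varphi_n(\w)].
\]

For $v\in V_s$ with $s<H$, call the index $j$ \emph{good} if
\[
16\le X_n^{v,j}\le17\quad\text{for }sT\le n<(s+1)T,\qquad\text{and}\qquad X_{(s+1)T}^{v,j}\le0.
\]
The indices are good independently, each with probability at least $q^{T+1}$, and $Mq^{T+1}\ge q2^T$. So the event $\mathcal G$ that every node other than $o$ has a good index satisfies
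\begin{equation}\label{good}
\Pr(\mathcal G)\ge1-2k^Te^{-q2^T}\ge0.99.
\end{equation}
On $\mathcal G$, let $j(v)$ be the smallest good index of $v$, and put $j(o):=1$. We call $w^v:=w^{v,j(v)}$ the \emph{selected} coordinate of $v$. For $v\in V_s$ with $s<H$, set
\[
\Pi_v:=\prod_{n=sT}^{(s+1)T-1}X_n^{v,j(v)}\in[16^T,17^T].
\]
We define target values from the root downward by
\[
y_o:=r_H,\qquad y_{v\alpha}:=\frac{(b_s+2y_v)\,a_{j(v)}^\alpha}{\Pi_{v\alpha}}\quad\text{for }v\in V_s,\ s\ge1.
\]
Since $b_s+2r_s\le2b_s=2\cdot10^Tr_{s-1}\le16^Tr_{s-1}$ and $b_s\ge2\sqrt k$, induction gives
\begin{equation}\label{target}
17^{-T}\le y_v\le r_s\qquad\text{for }v\in V_s.
\end{equation}
For $0\le s\le H$, put $\varepsilon_s:=(k17^T)^{s-H-1}\le17^{-T}/2$. Let $B_s$ be the set of $\w\in\cS$ that vanish outside the selected coordinates at heights $s$ and $s-1$, and satisfy $|w^v-y_v|\le\varepsilon_s$ for all $v\in V_s$.

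\begin{lemma}\label{L:relay}
On $\mathcal G$, if $\w\in B_0$, then $\varphi_{sT}(\w)\in B_s$ for $0\le s\le H$. In particular, $\varphi_{HT}(\w)^{o,1}\ge r_H-1$.
\end{lemma}
\begin{proof}
Suppose that $z:=\varphi_{sT}(\w)\in B_s$ with $s<H$, and write $b:=b_{s+1}$. By \eqref{target}, the selected coordinates of $z$ at height $s$ are positive. For $v\in V_{s+1}$, the definition of the targets gives
\[
x_v:=(\Pi_{v\alpha}z^{v\alpha})_{\alpha\in[k]}=(b+2y_v)a_{j(v)}+e_v,\qquad\|e_v\|\le\sqrt k\,17^T\varepsilon_s\le\varepsilon_{s+1}.
\]
In particular $\|x_v\|\le2b$. We use the following fact twice: if the projection of a point onto a closed convex superset of $\cS$ lies in $\cS$, then it is the projection onto $\cS$.

\smallskip\noindent(i) \emph{The next $T-1$ steps.} The first prediction makes the selected coordinates at height $s-1$, if any, nonpositive. Inductively, in each of these steps the positive part of the predicted point is supported on the selected coordinates at height $s$. It satisfies $\|c_v\|\le\|x_v\|/16\le b$ for $v\in V_{s+1}$, so it lies in $\cS$. The positive part is the projection onto the nonnegative orthant, and hence it is the corrected point.

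\smallskip\noindent(ii) \emph{The last step.} The predicted point is now supported on the selected coordinates at height $s$, with values $x_v$. The half-spaces
\[
\Big\{w^v\ge\sum_{\alpha\in[k]}a_{j(v)}^\alpha w^{v\alpha}-b\Big\},\qquad v\in V_{s+1},
\]
contain $\cS$ and involve disjoint sets of coordinates. The projection $\mathbf p$ of the predicted point onto their intersection is therefore given by
\begin{align*}
p^v&=\tfrac12(a_{j(v)}\cdot x_v-b)=y_v+\tfrac12a_{j(v)}\cdot e_v>0,\\
(p^{v\alpha})_{\alpha\in[k]}&=x_v-p^va_{j(v)}=(b+y_v)a_{j(v)}+e_v',\qquad\|e_v'\|\le\|e_v\|\le1,
\end{align*}
with all other coordinates zero. All entries of $\mathbf p$ lie in $[0,2b]$. For $v\in V_{s+1}$, the constraint $(v,j(v))$ holds with equality. For $j\ne j(v)$, Lemma \ref{L:dir} and \eqref{target} give
\[
a_j\cdot c_v(\mathbf p)-b\le(b+y_v)(1-2\cdot5^{-T})+1-b\le y_v+1-2r_{s+1}\le0.
\]
At nodes of height $s+2$, if any, we have $\|c_v(\mathbf p)\|\le\sqrt k(r_{s+1}+1)\le b_{s+2}$. At all remaining inner nodes, $c_v(\mathbf p)=0$. Thus $\mathbf p\in\cS$, and $\varphi_{(s+1)T}(\w)=\mathbf p\in B_{s+1}$.
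\end{proof}

\begin{theorem}[Transient growth]\label{T:lower}
Assume \eqref{cond}. There are $c>0$ and $N_0$, depending only on $\lambda,\sigma,h$, with the following property. For all $N,d\ge N_0$, there exist a compact convex polytope $\cS\subset\R^d$, a law $\mu$ on $\cS$ whose support has diameter at most one, and an integer $n_*\ge c\Lambda(N,d)$ such that the following hold for \eqref{CBO} with i.i.d.\ initial data of law $\mu$.
\begin{enumerate}
\item For some linear objective $L$ and all sufficiently large $\beta$,
\[
\Pr\big(\cD_{n_*}\ge e^{n_*/2}\big)\ge0.9.
\]
\item For some objective $L$ that is a minimum of two affine functions, and all sufficiently large $\beta$,
\[
\Pr\Big(\max_{n\le n_*}\|\w_n^1-\bar\w_n\|\ge e^{n_*/2}\Big)\ge0.9.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We use the polytope \eqref{poly} with $n_*:=HT$, and choose $T$ and $H$ at the end.

\smallskip\noindent$\bullet$ Step A (Initial data). With probability $0.99$, a sample from $\mu$ is the origin. Otherwise, independently for each leaf, we choose one of its $M$ coordinates uniformly and give it a uniform value in $[0,1]$; all other coordinates are zero. The support of $\mu$ lies in $\cS$ and has diameter at most $(2k^H)^{1/2}$. By \eqref{target}, on $\mathcal G$ we have
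\[
\mu(B_0)\ge p_0:=0.01\,(\varepsilon_0/M)^{k^H}.
\]
Since $\log(5/p_0)\le Ck^HHT$ and $H\le T$, there is $C_1\ge2$, depending only on $k$, with $d_0\le e^{C_1T}$ and $5/p_0\le\exp(C_1^HT)$. Suppose that
\begin{equation}\label{budget}
\log d\ge C_1T,\qquad\log N\ge C_1^HT.
\end{equation}
We embed $\cS$ in $\R^d$ by adding zero coordinates. Let $\mathcal E$ be the event that $\mathcal G$ holds, $\w_0^1=0$, and some particle starts in $B_0$. The initial data are independent of the noise, so \eqref{good} gives $\Pr(\mathcal E)\ge0.98-e^{-5}>0.97$.

\smallskip\noindent$\bullet$ Step B (Low temperature). Choose $\ell\in[r_H/2,3r_H/4]$ that is not an atom of any of the variables $\varphi_n(\w_0^i)^{o,1}$ with $n\le n_*$ and $i\in[N]$. Set
\[
L_1(\w):=\sum_{v,j}w^{v,j},\qquad L_2(\w):=\min\{L_1(\w),\ \ell-w^{o,1}\}.
\]
Fix an outcome in $\mathcal E$ for which none of these variables equals $\ell$, and let $\beta\to\infty$. Suppose that at some time $n$,
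\begin{equation}\label{limit}
\w_n^i\to\varphi_n(\w_0^i)\qquad\text{for all }i\in[N].
\end{equation}
Then the Gibbs weights at time $n$ concentrate on the particles whose limits have the least objective value. If all those limits are $0$, then $\bar\w_n\to0$, and \eqref{limit} holds at time $n+1$. Note that $\varphi_n(\w_0^1)=0$ for all $n$.

The origin is the only minimizer of $L_1$ on $\cS$. So for $L=L_1$, \eqref{limit} holds at all times, and Lemma \ref{L:relay} gives $\liminf_\beta\cD_{n_*}\ge r_H-1$.

For $L=L_2$, let $\nu$ be the first time at which $\varphi_\nu(\w_0^i)^{o,1}>\ell$ for some $i$. Lemma \ref{L:relay} gives $\nu\le n_*$. Before time $\nu$, every nonzero limit has $L_2>0=L_2(0)$, so \eqref{limit} holds up to and including time $\nu$. At that time the least value of $L_2$ is negative, and each limit attaining it has $w^{o,1}>\ell$. Hence $\liminf_\beta\|\w_\nu^1-\bar\w_\nu\|\ge r_H/2$.

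By Fatou's lemma, for all large $\beta$ the distances in (1) and (2) each exceed $r_H/4$ with probability at least $0.9$. Now shrink $\cS$ and $\mu$ by the factor $(2k^H)^{1/2}$, and rescale the argument of $L$ accordingly. This shrinks all trajectories by the same factor. The support of $\mu$ then has diameter at most one, while $\frac14\,2^{HT}(2k^H)^{-1/2}\ge e^{HT/2}$.

\smallskip\noindent$\bullet$ Step C (Choice of $T$ and $H$). Take
\[
T:=\Big\lfloor\frac{\min\{\log N,\log d\}}{C_1}\Big\rfloor,\qquad H:=\min\Big\{T,\ \Big\lfloor\frac{\log(T^{-1}\log N)}{\log C_1}\Big\rfloor\Big\}.
\]
If $N_0$ is large, then $T$ is large, $1\le H\le T$, and \eqref{budget} holds. If $N\le d$, then $\Lambda\le\log N\le2C_1HT$. If $N>d$, then
\[
2C_1T\ge\log d\ge\log\Big(1+\frac d{\log d}\Big),\qquad\frac{\log N}T\ge1+\frac{\log N}{\log d}.
\]
It follows that $2C_1H\ge\log(1+\min\{\log N,d\}/\log d)$. In both cases $n_*\ge\Lambda/(4C_1^2)$.
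\end{proof}

\section{Uniform consensus on a convex domain}\label{sec:4}
We now construct a size $R(A)$ of a compact set $A$ which controls the diameter of connected sets, cannot increase in the correction step, and contracts in mean square in the prediction step.

\subsection{A size functional}
For a bounded random vector $Z$ in $\R^d$, let $\cI(Z):=I(Z;Z+G)$, where $I$ is mutual information and $G$ is an independent standard Gaussian vector. Since Gaussian laws maximize entropy, for any $z_0\in\R^d$ we have
\begin{equation}\label{cap}
0\le\cI(Z)\le\frac d2\log\Big(1+\frac{\E\|Z-z_0\|^2}d\Big)\le\frac12\E\|Z-z_0\|^2.
\end{equation}
Let $Y=(\sqrt{s_l}Z^l+G^l)_{l\in[d]}$ with $s_l>0$. Fix $l$, and let $M_p$ be the $p$-th central moment of $Z^l$ given $Y$. Then
\begin{equation}\label{immse}
\partial_{s_l}I(Z;Y)=\tfrac12\E M_2,\quad\partial_{s_l}^2I(Z;Y)=-\tfrac12\E M_2^2,\quad\partial_{s_l}^3I(Z;Y)=\E\big[M_2^3-\tfrac12M_3^2\big].
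\end{equation}
For $d=1$, these are the I-MMSE formula of \cite{G-S-V} and its derivatives \cite[Corollary 1]{G-W-S-V}. The general case follows by conditioning on the other coordinates of $Y$. The normalized error $U:=\sqrt{s_l}(Z^l-\E[Z^l|Y])$ equals $\E[G^l|Y]-G^l$. By Jensen's inequality,
\begin{equation}\label{subg}
\E U^2\le1,\qquad\E e^{U^2/10}\le\E e^{(2G^l)^2/10}=\sqrt5.
\end{equation}
Also $|U|\le\sqrt{s_l}\diam A$ if $Z$ takes values in $A$.

Fix $0<\theta\le1/4$. For a function $f$ of $x\in\R$, write $\av f:=\theta^2\int_\R f(x)e^{-\theta x}dx$. Then
\begin{equation}\label{weights}
\av{f(\cdot+p)}=e^{\theta p}\av f,\qquad\av{x\mathbf 1_{x>0}}=1,\qquad\av{\mathbf 1_{x>0}}=\theta,\qquad\av{e^{2x}\mathbf 1_{x<0}}\le\theta^2.
\end{equation}
For a nonempty compact set $A\subset\R^d$, we define
\[
\Gamma(Z):=\av{\cI(e^xZ)},\qquad R(A):=\Big(\sup_Z\Gamma(Z)\Big)^{1/\theta},
\]
where $Z$ ranges over all random vectors with values in $A$.

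\begin{lemma}\label{L:size}
The functional $R$ is continuous in the Hausdorff metric, and the following hold.
\begin{enumerate}
\item For $a>0$, we have $R(aA)=aR(A)$, and $R(\Phi(A))\le aR(A)$ if $\Phi$ is $a$-Lipschitz.
\item If $A$ is connected, then $\diam A\le5R(A)$.
\item If $A$ is a union of $N$ segments of length at most one with a common endpoint, then $R(A)^\theta\le\min\{1+\theta(1+\log N),\,2d\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z,Z'$ be jointly distributed and bounded. Put $Y_t:=(\sqrt tZ+G,\sqrt{1-t}Z'+G')$, where $(G,G')$ is an independent standard Gaussian vector. Let $(\tilde Z_t,\tilde Z_t')$ be a conditionally independent copy of $(Z,Z')$ given $Y_t$. The first formula in \eqref{immse} yields
\begin{equation}\label{interp}
\cI(Z)-\cI(Z')=\frac14\int_0^1\E\big[\|Z-\tilde Z_t\|^2-\|Z'-\tilde Z_t'\|^2\big]dt.
\end{equation}
If $\|Z-Z'\|\le\varepsilon$ and both vectors lie in a set of diameter $r$, then \eqref{cap} and \eqref{interp} give
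\[
|\Gamma(Z)-\Gamma(Z')|\le\big\langle\min\{\varepsilon re^{2x},\ d\log(1+r^2e^{2x})\}\big\rangle\to0\qquad\text{as }\varepsilon\to0.
\]
This proves continuity. It also shows that the supremum defining $R$ may be restricted to vectors with finitely many values.

(1) Homogeneity follows from \eqref{weights}. If $\Phi$ is $1$-Lipschitz, then \eqref{interp} gives $\cI(e^x\Phi(Z))\le\cI(e^xZ)$, which is the inequality of \cite{A-L}. Every finitely valued vector in $\Phi(A)$ has the form $\Phi(Z)$ with $Z\in A$, so the claim follows.

(2) Let $r=\diam A$. Some orthogonal projection maps $A$ onto a segment of length $r$. For $Z$ uniform on that segment, $\cI(e^xZ)\ge x+\log(r/\sqrt{2\pi e})$, because adding independent noise does not decrease entropy. Since also $\cI\ge0$, (1) and \eqref{weights} give $R(A)\ge r/\sqrt{2\pi e}\ge r/5$.

(3) For $x<0$, \eqref{cap} gives $\cI(e^xZ)\le e^{2x}/2$. For $x\ge0$, it gives $\cI(e^xZ)\le d(x+\frac12)$. By conditioning on the index of a segment containing $Z$, we also get $\cI(e^xZ)\le\log N+x+\frac12$ for $x\ge0$. Now apply \eqref{weights}.
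\end{proof}

\subsection{Stretching one coordinate}
Let $E_s:=\operatorname{diag}(\sqrt s,1,\dots,1)$. The next lemma says that $R(E_sA)^2$ is almost concave in $s$. The optimal input depends on $s$, so we mix the inputs for two nearby values of $s$. If the two inputs react differently to stretching, then the output helps to tell them apart, and the mixture gains information.

\begin{lemma}\label{L:key}
There is an absolute constant $C_0\ge1$ such that the following holds. Let $A$ be compact and connected, $0<\theta\le1/4$ and $\kappa\ge1$. Then $Q(s):=R(E_sA)^2$ has a locally Lipschitz derivative on $(0,\infty)$, and
\begin{equation}\label{ode}
s^2Q''(s)\le70\theta\kappa\,sQ'(s)+C_0\theta e^{-\kappa/20}Q(s)\qquad\text{for a.e. }s>0.
\end{equation}
\end{lemma}
\begin{proof}
All constants in this proof, including those in $O(\cdot)$, are absolute. A single point gives $Q=0$, so by homogeneity we assume $\diam A=1$. Put
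\[
g_Z(s):=\Gamma(E_sZ),\qquad F(s):=\sup_Zg_Z(s)=Q(s)^{\theta/2}.
\]
By \eqref{immse} and the bounds on $U$, the first three $s$-derivatives of $\cI(e^xE_sZ)$ are $O(\min\{1,e^{2x}\})$ for $s\in[\frac12,\frac32]$. So the first three derivatives of $g_Z$ are $O(1)$ there, uniformly in $Z$. In particular, $F$ is semiconvex on this interval.

\smallskip\noindent$\bullet$ Step A (Mixing two inputs). Let $0<t\le1/2$. Choose $Z^\pm$ in $A$ with $g_{Z^\pm}(1\pm t)\ge F(1\pm t)-t^3$. Let $\zeta$ be an independent uniform sign, and put $Z:=Z^\zeta$. With an independent standard Brownian motion $B$ in $\R^d$, set
\[
Y_x:=e^xZ+e^{-x}B(e^{2x}),\qquad\cF_x:=\sigma(Y_y:y\le x).
\]
The conditional law of $(Z,\zeta)$ given $\cF_x$ depends only on $Y_x$. Moreover, $Z=\lim_{x\to\infty}e^{-x}Y_x$ is $\cF_\infty$-measurable. Writing $Z^1$ for the first coordinate of $Z$, we define
\begin{gather*}
U_x:=e^x(Z^1-\E[Z^1|\cF_x]),\qquad V_x:=\E[U_x^2|\cF_x],\qquad\xi_x:=\E[\zeta|\cF_x],\\
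\Delta_x:=\E[U_x|\cF_x,\zeta],\qquad W_x:=\E[U_x^2|\cF_x,\zeta]-\Delta_x^2,\\
v(x):=\E U_x^2,\qquad u(x):=\E U_x^4.
\end{gather*}
The information gained by mixing is
\[
j(x):=I(\zeta;Y_x)=\cI(e^xZ)-\tfrac12\cI(e^xZ^+)-\tfrac12\cI(e^xZ^-),\qquad J:=\av j.
\]
Pinsker's inequality gives $\E\xi_x^2\le2j(x)$. By \eqref{immse},
\[
j'(x)=e^{2x}\,\E\big\|\E[Z|\cF_x,\zeta]-\E[Z|\cF_x]\big\|^2\ge\E\Delta_x^2.
\]
Since $0\le j\le\min\{\log2,e^{2x}\}$, integration by parts gives $\av{j'}=\theta J$. Thus
\begin{equation}\label{J}
\av{\E\xi^2}\le2J,\qquad\av{\E\Delta^2}\le\theta J.
\end{equation}
We expand $g_{Z^\pm}$ at $s=1$ and use \eqref{immse} to obtain
\begin{equation}\label{taylor}
\begin{aligned}
\frac{F(1+t)+F(1-t)}2&\le\Gamma(Z)-J+\frac t2\av{\E[\zeta W]}-\frac{t^2}4\av{\E W^2}+O(t^3)\\
&\le\Gamma(Z)-J+\mathcal T_1+\mathcal T_2+\mathcal T_3+O(t^3),
\end{aligned}
\end{equation}
where
\[
\mathcal T_1:=\frac t2\av{\E[\xi V]},\qquad\mathcal T_2:=\frac t2\av{\E[(\zeta-\xi)U^2]},\qquad\mathcal T_3:=\frac t2\av{\E\Delta^2}-\frac{t^2}4\av{\E W^2}.
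\]

\smallskip\noindent$\bullet$ Step B (Estimates of the three terms). Since $\E\xi_x=0$ and $\E V_x=v(x)$, Young's inequality and \eqref{J} give
\begin{equation}\label{T1}
\mathcal T_1=\frac t2\av{\E[\xi(V-v)]}\le\frac J2+\frac{t^2}4\av{\E V^2}-\frac{t^2}4\av{v^2}.
\end{equation}

For $\mathcal T_2$, let $\hat U_{x,p}:=\E[U_x|\cF_{x+p}]$ for integers $p\ge0$. The variable $U_x$ is $\cF_\infty$-measurable, and $\xi$ is a bounded martingale. Therefore
\[
\E[(\zeta-\xi_x)U_x^2]=\sum_{p\ge0}\E\big[(\xi_{x+p+1}-\xi_{x+p})(U_x^2-\hat U_{x,p}^2)\big].
\]
Since $U_x-\hat U_{x,p}=e^{-p}U_{x+p}$, we have
\[
\|U_x^2-\hat U_{x,p}^2\|_{L^2}\le2e^{-p}u(x+p)^{1/4}u(x)^{1/4}.
\]
Orthogonality of martingale increments, \eqref{weights} and \eqref{J} give
\[
\av{\E(\xi_{x+p+1}-\xi_{x+p})^2}=e^{\theta p}(e^\theta-1)\av{\E\xi^2}\le4\theta e^{\theta p}J.
\]
We apply the Cauchy--Schwarz inequality, and then H\"older's inequality in $x$ with exponents $2,4,4$, to get
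\begin{equation}\label{T2}
\mathcal T_2\le2t\sqrt{\theta J\av u}\sum_{p\ge0}e^{-(1-3\theta/4)p}\le4t\sqrt{\theta J\av u}\le\frac J4+16\theta t^2\av u.
\end{equation}

For $\mathcal T_3$, note that $\E[W_x|\cF_x]=V_x-\E[\Delta_x^2|\cF_x]$. Jensen's inequality gives $\E W^2\ge\E V^2-2\E[V\Delta^2]$. Moreover, $2t^2V\Delta^2\le\Delta^2+t^4V^2\Delta^2$, and $\av{\E[V^2\Delta^2]}\le\av{\E U^6}=O(1)$. So \eqref{J} yields
\begin{equation}\label{T3}
\mathcal T_3\le\Big(\frac t2+\frac14\Big)\theta J-\frac{t^2}4\av{\E V^2}+O(t^4)\le\frac J8-\frac{t^2}4\av{\E V^2}+O(t^4).
\end{equation}
We insert \eqref{T1}--\eqref{T3} in \eqref{taylor}. The terms with $\E V^2$ cancel, and the total coefficient of $J$ is negative. Hence
\begin{equation}\label{second}
\frac{F(1+t)+F(1-t)}2\le\Gamma(Z)-\frac{t^2}4\av{v^2}+16\theta t^2\av u+O(t^3).
\end{equation}

\smallskip\noindent$\bullet$ Step C (The differential inequality). Since $\Gamma(Z)\le F(1)$ and $\av u=O(1)$, we have $F(1+t)+F(1-t)-2F(1)\le Ct^2$. The same argument applies to each set $E_sA/\diam(E_sA)$. So $F$ is locally semiconcave as well as locally semiconvex on $(0,\infty)$, and $F'$ is locally Lipschitz. Since $F>0$, the same is true of $Q'$. By this rescaling, it also suffices to prove \eqref{ode} at $s=1$, assuming that $F''(1)$ exists.

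We have $v(x)\le\min\{1,e^{2x}\}$, so $\av{v\mathbf 1_{x<0}}\le\theta^2$ and $\av v\le2\theta$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{v2}
\theta\av{v^2}\ge\av{v\mathbf 1_{x>0}}^2\ge\av v^2-2\theta^2\av v.
\end{equation}
For $x\le0$ we have $U_x^2\le1\le\kappa$. For $x>0$ we use $U^4\le\kappa U^2+Ce^{-\kappa/20}e^{U^2/10}$ and \eqref{subg}. This gives
\begin{equation}\label{u}
\av u\le\kappa\av v+C\theta e^{-\kappa/20}.
\end{equation}

Now let $t\to0$, recalling that $Z$ depends on $t$. By \eqref{second}, $g_Z(1)\to F(1)$. Since $g_Z\le F$ and $g_Z''=O(1)$, every limit point $a$ of $g_Z'(1)=\frac12\av v$ satisfies
\[
F(s)\ge F(1)+a(s-1)-C(s-1)^2\qquad\text{near }s=1.
\]
Hence $\av v\to2F'(1)$, and in particular $0\le F'(1)\le\theta$. From \eqref{second}--\eqref{u} and $\Gamma(Z)\le F(1)$, we obtain at $s=1$
\[
F''\le-\frac2\theta(F')^2+(2\theta+64\theta\kappa)F'+C\theta^2e^{-\kappa/20}.
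\]
Lemma \ref{L:size}(2) gives $1/F(1)\le5^\theta\le1+2\theta$. Therefore
\[
\Big(\frac2\theta-1\Big)\frac{(F')^2}F\le\frac2\theta(F')^2+4\theta F'.
\]
Since $Q=F^{2/\theta}$, we conclude that
\[
\frac{Q''}Q=\frac2{\theta F}\Big(F''+\Big(\frac2\theta-1\Big)\frac{(F')^2}F\Big)\le70\theta\kappa\frac{Q'}Q+C_0\theta e^{-\kappa/20}.\qedhere
\]
\end{proof}

\subsection{The consensus estimate}
Let $d\ge3$. Since $\E X^2<e^{-hm}$, we can fix $\delta\in(0,1)$, depending only on $\lambda,\sigma,h$, such that
\[
\rho:=\big(\E(X^2+\delta)^{1+\delta}\big)^{1/(1+\delta)}\le e^{-\delta-hm}.
\]
The last term in \eqref{ode} is paid once for each coordinate, which dictates the choice
\begin{equation}\label{theta}
\kappa:=20\log\frac{C_0d}\delta,\qquad\theta:=\frac\delta{70\kappa}\asymp\frac1{\log d}.
\end{equation}

\begin{lemma}\label{L:step}
With $\theta$ as in \eqref{theta}, every deterministic compact connected set $A\subset\R^d$ satisfies
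\[
\E R(X_n\odot A)^2\le e^{-hm}R(A)^2.
\]
\end{lemma}
\begin{proof}
Let $f(s):=Q(\rho s)$ and $\tau:=\theta\delta/d$. By Lemma \ref{L:key}, $s^2f''\le\delta sf'+\tau f$ almost everywhere. By Lemma \ref{L:size}(1), $f$ is nondecreasing and $f(s)\le\max\{1,s\}f(1)$. Hence
\[
(s^{-\delta}f'(s))'\le\tau f(1)\max\{1,s\}s^{-2-\delta}.
\]
We integrate twice from $1$, treating $s>1$ and $s<1$ separately, to find
\[
f(s)\le f(1)+f'(1)\frac{s^{1+\delta}-1}{1+\delta}+\tau f(1)\Big(\frac{s^{1+\delta}}\delta+\log_+\frac1s\Big).
\]
Now take $s=(X^2+\delta)/\rho$. Then $\E s^{1+\delta}=1$ and $s\ge\delta$, so
\[
\E Q(X^2)\le\E f(s)\le\Big(1+\frac{2\tau}\delta\Big)Q(\rho)\le e^{\delta/d}Q(\rho).
\]
Reflections and permutations of coordinates preserve $R$. So, conditionally on the other multipliers, we may replace any one $X_n^l$ by $\sqrt\rho$ at the cost of a factor $e^{\delta/d}$. After $d$ replacements we have
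\[
\E R(X_n\odot A)^2\le e^\delta R(\sqrt\rho A)^2=e^\delta\rho R(A)^2\le e^{-hm}R(A)^2.\qedhere
\]
\end{proof}

\begin{theorem}[Uniform consensus]\label{T:upper}
Assume \eqref{cond}. There is a constant $C=C(\lambda,\sigma,h)$ such that, for all $N\ge2$ and $d\ge3$, every nonempty closed convex $\cS\subset\R^d$, every continuous $L$, every $\beta>0$ and all initial data independent of the noise,
\[
\E\cD_n^2\le e^{C\Lambda(N,d)}e^{-nhm}\,\E\cD_0^2,\qquad n\ge0.
\]
In particular, the prefactor is at most $\exp(2C\log^2d)$ for every $N$.
\end{theorem}
\begin{proof}
Let $A_0$ be the union of the segments from $\w_0^1$ to the points $\w_0^i$, and set
\[
A_{n+1}:=\PS\big[\bar\w_n+X_n\odot(A_n-\bar\w_n)\big].
\]
The set $A_n$ is compact and connected, contains all particles at time $n$, and is independent of $X_n$. Also, $A_{n+1}$ is a $1$-Lipschitz image of $X_n\odot A_n$. Lemmas \ref{L:size} and \ref{L:step} therefore give
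\[
\E\cD_n^2\le25\,\E R(A_n)^2\le25\,e^{-nhm}\,\E R(A_0)^2.
\]
By \eqref{theta}, $\theta(1+\log N)\le\log N/\log d$. Also $2d\le(1+d/\log d)^4$. So Lemma \ref{L:size}(3) yields
\[
R(A_0)\le\Big(1+\frac{\min\{\log N,d\}}{\log d}\Big)^{4/\theta}\cD_0\le e^{C\Lambda(N,d)}\cD_0.
\]
Finally, $\frac12\le\Lambda(N,d)\le2\log^2d$. The lower bound absorbs the factor $25$, and the upper bound gives the last assertion.
\end{proof}

\begin{corollary}[Optimal prefactor and consensus time]\label{C:main}
Assume \eqref{cond}. For all $N$ and $d$ larger than a constant depending on $\lambda,\sigma,h$,
\[
\log K(N,d)\asymp\Lambda(N,d),\qquad t(N,d)\asymp\Lambda(N,d).
\]
In particular, $\sup_NK(N,d)=\exp(\Theta(\log^2d))$ and $\sup_Nt(N,d)=\Theta(\log^2d)$ as $d\to\infty$.
\end{corollary}
\begin{proof}
Theorem \ref{T:upper} gives $K\le e^{C\Lambda}$. Together with Markov's inequality, it also gives
\[
\Pr\Big(\sup_{p\ge n}\cD_p>\frac12\Big)\le\frac{4e^{C\Lambda-nhm}}{1-e^{-hm}},
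\]
so $t=O(\Lambda)$. Conversely, Theorem \ref{T:lower}(1) gives $t>n_*\ge c\Lambda$, and Theorem \ref{T:lower}(2) gives
\[
(n_*+1)K\ge\sum_{n=0}^{n_*}\E\|\w_n^1-\bar\w_n\|^2\ge0.9\,e^{n_*}.
\]
As $n_*$ is large, $\log K\ge n_*/2\ge c\Lambda/2$. For the last assertion, note that $\Lambda\asymp\log^2d$ when $N\ge e^d$.
\end{proof}

\begin{remark}
1. The results relate to those of \cite{B} as follows.
\begin{itemize}
\item Theorem \ref{T:lower}(2) disproves \cite[Corollary 3.3]{B} as stated. That bound remains false after multiplication by any polynomial in $d$, even for compact $\cS$ and Lipschitz $L$.
\item The pairwise estimate and the almost sure convergence in \cite[Theorems 3.2 and 3.5]{B} are unaffected. For the latter, a constant depending on $N$ suffices.
\item The proof of \cite[Theorem 3.6]{B} uses the corollary to bound the expected length of a trajectory. Theorem \ref{T:upper} supplies a bound that is uniform in $N$ and $\beta$:
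\[
\E\sum_{n\ge0}\|\w_{n+1}^i-\w_n^i\|\le(\lambda h+\sigma\sqrt h)\sum_{n\ge0}(\E\cD_n^2)^{1/2}\le e^{C\log^2d}(\E\cD_0^2)^{1/2}.
\]
\end{itemize}

\noindent2. The proof of Theorem \ref{T:upper} uses the law of the noise only to choose $\delta$. It therefore applies to any i.i.d.\ noise with mean zero, variance one and a finite moment of some order above two, with $C$ depending also on that law. It also applies when $\PS$ is replaced by any $1$-Lipschitz map.

\smallskip\noindent3. We have not matched the constants in the exponents or tracked them as $h\to0$. The lower bound concerns the worst convex set. By \eqref{box} it fails for boxes, and we do not know whether superpolynomial growth can occur on the portfolio simplex considered in \cite{B}.
\end{remark}

\end{document}
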